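# The limit of local improvement for Max-Cut on nearly bipartite graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Karpinski and Langberg showed that on graphs of bounded degree, hyperplane rounding of the Max-Cut relaxation with triangle constraints benefits from local improvement. We determine how far this idea can go on unweighted graphs that have a cut containing a $1-\varepsilon$ fraction of the edges, in the limit $\varepsilon\to0$. For each fixed $\Delta\ge3$ we define a constant $\kappa$ for graphs of degree at most $\Delta$, and one for $\Delta$-regular graphs. The same relaxation, with rounds of local improvement applied to the projections of the vectors, leaves at most a $(\kappa+o(1))\sqrt\varepsilon$ fraction of the edges uncut in expectation. Assuming the Unique Games Conjecture, it is NP-hard to achieve any smaller constant.

For 3-regular graphs, $0.226\le\kappa\le1/\pi$. For regular graphs of even degree we give an exact formula for $\kappa$ in terms of iterated Gaussian medians. For graphs of degree at most $\Delta$, $\kappa=2/\pi-(1+o(1))/\Delta$ as $\Delta\to\infty$.

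## 1 Introduction

The Max-Cut problem asks for a partition of the vertices of a graph $G$ into two sides that cuts as many edges as possible. Let $\mathrm{uncut}(G)$ be the fraction of edges that an optimal partition fails to cut. If $\mathrm{uncut}(G)\le\varepsilon$, the algorithm of [GW95] leaves at most a $(2/\pi+o(1))\sqrt\varepsilon$ fraction uncut as $\varepsilon\to0$. Under the Unique Games Conjecture (UGC) of [Kho02], the constant $2/\pi$ is optimal on general graphs [KKMO07, MOO10]. A proof of the conjecture has been announced in [Ope26]. We keep it as an explicit hypothesis.

One can do better when the degree is at most $\Delta$. Feige, Karpinski and Langberg [FKL02] add triangle constraints to the relaxation and move misplaced vertices after rounding. They obtain a ratio of $0.921$ for $\Delta=3$, later raised to $0.9326$ in [HLZ04]. For general $\Delta$ they gain $\Omega(\Delta^{-4})$ over the ratio of [GW95]. The gain was improved to $\tilde\Omega(\Delta^{-2})$ in [HK23] and to $\tilde\Omega(\Delta^{-1})$ in [BGH+26]. The latter paper also shows that this order is optimal up to logarithmic factors under the UGC, and suggests that semidefinite programming with local search may be an optimal algorithm at bounded degree.

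At a *fixed* degree $\Delta\ge3$ we know of no earlier matching bounds. Reducing the degree by amplifiers [PY91, BK99] dilutes the gap by a constant factor, and reducing it by sampling [Tre01, BGH+26] is accurate only as $\Delta\to\infty$.

We prove matching bounds for every fixed $\Delta\ge3$ on nearly bipartite graphs. We define a constant $\kappa_{\le\Delta}$ for graphs of degree at most $\Delta$, and a constant $\kappa_\Delta$ for $\Delta$-regular graphs. The relaxation of [FKL02] together with local improvement achieves this constant in place of $2/\pi$ (Theorem 3.1). Under the UGC, achieving a smaller constant is NP-hard (Theorem 4.1). Thus, under that hypothesis and unless P = NP, neither stronger efficiently solvable relaxations nor global rounding procedures improve the leading term.

We also evaluate the constants. We show that
$$0.226\le\kappa_3\le\frac1\pi,\qquad \kappa_{\le\Delta}=\frac2\pi-\frac{1+o(1)}{\Delta}\quad(\Delta\to\infty).$$
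For even $\Delta\ge4$ we show that
$$\kappa_\Delta=\frac2\pi\,E\,e^{-(M-M')^2/2},\qquad\text{where}\quad M\overset{d}{=}\mathrm{median}(M_1+g_1,\dots,M_{\Delta-1}+g_{\Delta-1}).\tag{1}$$
Here $M$ is symmetric and integrable, $M'$ and the $M_i$ are copies of $M$, the $g_i$ are standard Gaussians, and all are independent. We have no such formula for odd $\Delta$. Our results concern small $\varepsilon$, and do not determine the worst-case ratio over all values of the optimum.

The proof explains the role of the triangle constraints. Projecting the vectors on a random direction puts Gaussian noise on the edges, and local improvement cancels part of it. The triangle constraints imply that the worst noise is independent across edges. Conversely, independent noise on a graph of large girth can be imitated by a finite gadget with very few terminals. Amplifiers are needed only at the terminals, so their cost is negligible.

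Section 2 defines the constants and proves the comparison lemma on which both bounds rest. Section 3 gives the algorithm and Section 4 the hardness result. Section 5 evaluates the constants.

## 2 Correcting Gaussian noise on the edges

Fix $\Delta\ge3$. Let $\mathcal G$ be either the class of graphs of degree at most $\Delta$ or the class of $\Delta$-regular graphs. Graphs are simple and unweighted and have no isolated vertices. We write $m$ for the number of edges and $\Phi$ for the standard normal distribution function.

A *form* $\xi$ assigns real numbers to directed edges, with $\xi_{vu}=-\xi_{uv}$. We write $\xi(\omega)$ for its sum along a walk $\omega$, and $\|\xi\|_1=\sum_e|\xi_e|$. A *potential* $h$ is a real function on the vertices, and $dh_{uv}=h_v-h_u$. A *circulation* is a form whose values out of each vertex sum to zero.

A centered Gaussian form is *normalized* if $\sum_e\mathrm{Var}\,\xi_e\le m$. It is *independent* if different edges carry independent values. We then call $\ell_e=\mathrm{Var}\,\xi_e$ the *length* of $e$. Define
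$$c_K(\xi)=\frac1m\,E\min_{\|h\|_\infty\le K}\|\xi+dh\|_1,\qquad \gamma=\inf_{K,r}\ \sup_{H,\eta}c_K(\eta),\qquad \kappa=\sqrt{2/\pi}\;\gamma .$$
The supremum is over graphs $H\in\mathcal G$ of girth greater than $r$ and normalized independent forms $\eta$ on $H$. The two choices of $\mathcal G$ give $\kappa_{\le\Delta}$ and $\kappa_\Delta$.

Every graph has finite bipartite lifts (covering graphs) of arbitrarily large girth. Pulling a form back to a lift does not change $c_K$, since a potential can be averaged over the fibers.

**Lemma 2.1** *Let $\xi$ be a normalized Gaussian form and $h$ a random potential with $E\|h\|_1\le Cm$. Then $c_K(\xi)\le\frac1mE\|\xi+dh\|_1+\sqrt{\Delta C/K}$.*

**Proof:** Truncate $h$ to $[-K,K]$. In expectation this affects at most $\Delta Cm/K$ edges. On each of them the new increment lies between $0$ and $dh_e$, so the cost rises by at most $|\xi_e|$. Apply Cauchy–Schwarz. $\square$

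Our local improvement step is gradient descent on a smoothed version of the total variation functional of [ROF92]. Given $K\ge1$ and $\delta\in(0,1)$, put
$$\psi(t)=\sqrt{t^2+\delta^2},\qquad\lambda=\delta/K^2,\qquad\beta=\lambda+2\Delta/\delta,$$
$$\mathcal E(\xi,h)=\sum_e\psi(\xi_e+dh_e)+\frac\lambda2\sum_vh_v^2 .$$
Fix $t^*$ with $(1-\lambda/\beta)^{t^*}\le\delta$. Let $h(\xi)$ be the result of $t^*$ steps $h\leftarrow h-\nabla_h\mathcal E/\beta$, starting from $h=0$.

**Lemma 2.2** *There are $r$ and $K'$, depending only on $K,\delta,\Delta$, with the following property. Let $\xi,\eta$ be normalized Gaussian forms on a graph of degree at most $\Delta$. Suppose that $\mathrm{Var}\,\xi(\omega)\le\mathrm{Var}\,\eta(\omega)$ for all walks of at most $r$ steps. Then*
$$E\|\xi+dh(\xi)\|_1\le(c_K(\eta)+5\delta)m\qquad\text{and}\qquad c_{K'}(\xi)\le c_K(\eta)+6\delta.$$

**Proof:** Let $F(\xi)=\min_h\mathcal E(\xi,h)$. We first show that $EF(\xi)\le EF(\eta)+\delta m$, by an interpolation in the manner of Slepian [Sle62].

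The function $F$ is smooth. Its second derivative in the direction of a form $a$ is
$$\min_h\ \sum_ec_e(a_e+dh_e)^2+\lambda\sum_vh_v^2,\tag{2}$$
where $c_e\in(0,1/\delta]$ is the value of $\psi''$ on $e$ at the minimizer of $\mathcal E$.

Let $\omega_u$ be the continuous time walk from $u$ that crosses edges at rates $c_e$ and stops at rate $\lambda$. Put $h_u=E\,a(\omega_u)$ and $s_u=E\,a(\omega_u)^2$. Conditioning on the first step gives
$$\lambda h_u=\sum_vc_{uv}(a_{uv}+h_v-h_u),\qquad \lambda s_u=\sum_vc_{uv}(a_{uv}^2+2a_{uv}h_v+s_v-s_u).$$
The first equation says that $h$ attains (2), and that the minimum equals $\sum_ec_ea_e(a_e+dh_e)$. Summing the second over $u$ then shows that (2) equals $\frac\lambda2\sum_uE\,a(\omega_u)^2$.

Take $\xi$ and $\eta$ independent of each other. Gaussian integration by parts along $\sqrt{1-t}\,\xi+\sqrt t\,\eta$ gives
$$EF(\xi)-EF(\eta)=\frac\lambda4\int_0^1\sum_uE\big[\mathrm{Var}\,\xi(\omega_u)-\mathrm{Var}\,\eta(\omega_u)\big]\,dt.$$
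Here the rates of the walk are random, and each variance is computed with the walk held fixed.

Only walks of more than $r$ steps can contribute positively. To bound them, generate the walk from a clock of rate $\Delta/\delta$. It then makes $N$ steps of a symmetric lazy chain, where $N$ is an independent geometric variable whose law depends only on $K,\delta,\Delta$. Summed over the starting vertex, the probability that a given step crosses a given edge is at most 2. By Cauchy–Schwarz, the long walks contribute at most $\frac\lambda2mE[N^2;N>r]$. This is at most $\delta m$ for large $r$.

Next, $EF(\eta)\le(c_K(\eta)+2\delta)m$, because $\psi(t)\le|t|+\delta$ and there are at most $2m$ vertices. The Hessian of $\mathcal E$ in $h$ lies between $\lambda I$ and $\beta I$. Gradient descent therefore ends within $\delta\,\mathcal E(\xi,0)$ of $F(\xi)$, and $E\,\mathcal E(\xi,0)\le2m$. Altogether
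$$E\,\mathcal E(\xi,h(\xi))\le(c_K(\eta)+5\delta)m\le6m.$$
This proves the first assertion. It also gives $E\|h(\xi)\|_1\le5m/\sqrt\lambda$, so Lemma 2.1 proves the second. $\square$

## 3 Semidefinite programming and local improvement

We use the relaxation that [FKL02] use for general $\Delta$. It maximizes $\sum_{ij\in E}(1-v_i\cdot v_j)/2$ over unit vectors that satisfy, for all $i,j,k$,
$$v_i\cdot v_j+v_i\cdot v_k+v_j\cdot v_k\ge-1,\qquad v_i\cdot v_j-v_i\cdot v_k-v_j\cdot v_k\ge-1.$$
These constraints say that squared distance obeys the triangle inequality on the vectors $\pm v_i$. As usual, we ignore the arbitrarily small error in solving the relaxation.

Given $\delta$, choose $K$ so that $c_K(\eta)\le\gamma+\delta$ for all normalized independent forms on graphs in $\mathcal G$ of sufficiently large girth. Let $\psi,\lambda,\beta,t^*$ be as in Section 2. As in [BGH+26], we move the projections before taking signs. That paper uses a single round, with a different rule.

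**Algorithm $A_\delta$** (given $G$ and $\varepsilon>0$):

1. Solve the relaxation. Draw a standard Gaussian vector $g$, and set $y_i=x_i=g\cdot v_i$ and $\sigma=2\sqrt\varepsilon$.
2. Repeat $t^*$ times, at all vertices simultaneously:
$$y_i\leftarrow y_i-\frac1\beta\Big(\sigma\sum_{j\sim i}\psi'\big((y_i+y_j)/\sigma\big)+\lambda(y_i-x_i)\Big).$$
3. Partition the vertices by the sign of $y_i$.

**Theorem 3.1** *If $G\in\mathcal G$ and $\mathrm{uncut}(G)\le\varepsilon$, then the expected fraction of edges left uncut by $A_\delta$ is at most $(\kappa+6\delta)\sqrt\varepsilon+O_{\delta,\Delta}(\varepsilon)$.*

**Proof:** For $e=ij$ let $\varepsilon_e=(1+v_i\cdot v_j)/2$, so that $\sum_e\varepsilon_e\le\varepsilon m$.

For the analysis, take a bipartite lift of $G$ of large girth. Give a vertex above $i$ the vector $v_i/\sigma$ on one side and $-v_i/\sigma$ on the other. Let $X$ be the potential obtained by projecting these vectors on $g$, and let $\xi=dX$. An edge above $e$ has variance $\ell_e=\varepsilon_e/\varepsilon$, so $\xi$ is normalized. Let $\eta$ be the independent form with the same lengths.

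Suppose that a walk $\omega$ has net crossing numbers $n_e$. The edges with $n_e\ne0$ contain a path between its ends, so the triangle constraints give
$$\mathrm{Var}\,\xi(\omega)\le\sum_en_e^2\ell_e=\mathrm{Var}\,\eta(\omega).$$
Step 2 is the gradient descent of Section 2: above $i$ we have $X+h(\xi)=\pm y_i/\sigma$. By Lemma 2.2,
$$\sum_{ij\in E}E|y_i+y_j|\le2\sqrt\varepsilon\,(\gamma+6\delta)m.\tag{3}$$

Now fix $e=ij$. Let $z$ list the values $x_a+x_b$ over the edges $ab$ within distance $t^*$ of $e$. Let $s_e$ be the sum of $\varepsilon_{ab}$ over these edges. We can write
$$y_i=x_i-A(z),\qquad -y_j=x_i-B(z),$$
where $A$ and $B$ vanish at 0 and have Lipschitz constants depending only on $\delta$ and $\Delta$. If $e$ is uncut, then $x_i$ lies between $A(z)$ and $B(z)$.

Each coordinate of $z$ has covariance $O(s_e)$ with $x_i$. Indeed $v_a\cdot(v_a+v_b)=2\varepsilon_{ab}$, while $v_a+v_b$ and one of $v_i\pm v_a$ have norm $O(\sqrt{s_e})$. Hence $z=z'+x_ic$, where $z'$ is independent of $x_i$ and $\|c\|=O(s_e)$.

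Suppose that $s_e$ is below a small constant. If $e$ is uncut, then $|x_i|=O(\|z'\|)$. So $x_i$ lies in an interval that is determined by $z'$ and has length $|A(z')-B(z')|+O(s_e\|z'\|)$. It follows that
$$\Pr[e\text{ is uncut}]\le\frac{E|A(z')-B(z')|}{\sqrt{2\pi}}+O(s_e)\le\frac{E|y_i+y_j|}{\sqrt{2\pi}}+O(s_e).$$
For larger $s_e$ the final bound is trivial. Sum over $e$, using (3) and $\sum_es_e=O(\varepsilon m)$. $\square$

## 4 A matching hardness result

A unique game consists of a left-regular bipartite graph on $U\cup W$, with a permutation $\pi_{uw}$ of $[R]$ on each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ maps the label of $w$ to the label of $u$. The UGC states that for every $\nu>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\nu$ from games of value at most $\nu$.

**Theorem 4.1** *Assume the UGC. For every $\delta>0$ and every sufficiently small constant $\varepsilon>0$, it is NP-hard to distinguish graphs $G\in\mathcal G$ with $\mathrm{uncut}(G)\le\varepsilon$ from those with $\mathrm{uncut}(G)\ge(\kappa-\delta)\sqrt\varepsilon$.*

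The proof uses two lemmas. The first builds the gadget from a cover with walls, of the kind used in [AGS12].

Consider a graph $\Gamma$ with $k$ terminals of degree one. For $b\in\{\pm1\}^k$, let $\Lambda(b)$ be the least number of edges with unequal endpoints over all extensions of $b$ to $\Gamma$. This minimum cut function is submodular, and changing one terminal changes it by at most 1.

**Lemma 4.2** *For every $\delta\in(0,1/2)$ there are an integer $m$ and a bipartite graph $\Gamma$ of degree at most $\Delta$ with the following properties.*

1. *$\Gamma$ has between $m$ and $(1+\delta)m$ edges, and at most $\delta m$ terminals. If $\mathcal G$ is the regular class, all other vertices have degree $\Delta$.*
2. *For all small $\varepsilon$ there is a random assignment $b$ to the terminals, with unbiased and nonnegatively correlated coordinates, such that*
$$E\Lambda(b)\le\varepsilon m,\qquad E\Lambda(\mathrm{sign}\,Z)\ge(\kappa-10\delta)\sqrt\varepsilon\,m.$$
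*Here $Z$ is the centered Gaussian vector with the covariance of $b$.*

**Proof:** Let $s=\lceil\delta^{-2}\rceil$, let $K$ be large in terms of $\delta$ and $\Delta$, and take $r,K'$ from Lemma 2.2. By the definition of $\gamma$, some $H_0\in\mathcal G$ of girth greater than $r$ carries a normalized independent form $\eta$ with $c_{K'}(\eta)\ge\gamma-\delta$. Let $\ell$ denote its lengths.

Let $H$ have vertices $(v,z)$, where $v\in V(H_0)$ and $z\in\{\pm1\}^{E(H_0)}$. For $e=uv$, join $(u,z)$ to $(v,z')$, where $z'$ is $z$ with coordinate $e$ negated. This is a bipartite lift of $H_0$. Let $m$ be its number of edges. With independent standard Gaussians $g_e$, put
$$X(v,z)=\tfrac12\sum_ez_e\sqrt{\ell_e}\,g_e .$$
A walk of at most $r$ steps projects into a subtree of $H_0$. Along such a walk, $dX$ and the pullback of $\eta$ have the same variance, namely the total length of the edges of $H_0$ crossed an odd number of times. Lemma 2.2 gives $c_K(dX)\ge\gamma-7\delta$.

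In each component of $H$ with at least $s$ edges, choose a maximal set of edges whose pairwise distances in the line graph exceed $2s$. At most $m/s$ edges are chosen. Delete them, and attach to each of their endpoints a new pendant terminal, which inherits $z$ and $X$ from that endpoint. The result is $\Gamma$, and it has property 1.

Let $y$ minimize $\|dy\|_1$ on $\Gamma$ subject to $y=X$ at the terminals. On a component without terminals, take $y$ constant and equal to $X$ at one vertex. Put $h=y-X$. Every vertex is within distance $2s+2$ of a zero of $h$, and $\|dh\|_1\le2\|dX\|_1$ on $\Gamma$. Hence $E\|h\|_1\le\Delta^{O(s)}m$.

On a deleted edge $e=uv$ we have $|dX_e+dh_e|\le|dX_e|+|h_u|+|h_v|$, and the last two terms are the costs of the pendant edges. The expected sum of $|dX_e|$ over the deleted edges is at most $m/\sqrt s\le\delta m$. By Lemma 2.1 and the choice of $K$, we get $E\|dy\|_1\ge(\gamma-9\delta)m$. Minimum cuts for nested terminal sets can be chosen nested, so they are the level sets of a single potential. Therefore
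$$E\int_{-\infty}^{\infty}\Lambda(\mathrm{sign}(X-t))\,dt=E\|dy\|_1\ge(\gamma-9\delta)m.\tag{4}$$

Let $L=\sum_{e\in E(H_0)}\ell_e$ and $\varepsilon\le1/(2L)$. Draw a uniform sign $b_0$. With probability $\varepsilon\ell_e$ for each $e$, assign $b_0z_e$ to every vertex. With the remaining probability assign $b_0$ everywhere. In expectation at most $\varepsilon m$ edges have unequal endpoints, and all correlations are at least $1-2\varepsilon L\ge0$.

The Gaussian vector with this covariance is $Z=\sqrt{1-\varepsilon L}\,g_0+2\sqrt\varepsilon X$, where $g_0$ is a new standard Gaussian. Integrate over $g_0$ and use Fatou's lemma. As $\varepsilon\to0$, the lower limit of $E\Lambda(\mathrm{sign}\,Z)/\sqrt\varepsilon$ is at least $\sqrt{2/\pi}$ times the left side of (4). $\square$

The second lemma is a Majority is Stablest theorem for submodular costs. Its proof adapts the Hessian computation of [Nee14] and the discrete induction of [DMN13]. We write $T_\theta$ for the noise operator on $\{\pm1\}^R$. We write $\tilde\Lambda(p)$ for the expectation of $\Lambda$ on independent signs that equal $+1$ with probabilities $p_1,\dots,p_k$.

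**Lemma 4.3** *Let $\Lambda$ be submodular. Let $b\in\{\pm1\}^k$ have unbiased coordinates and a nonsingular covariance matrix $\rho$ with nonnegative entries, and let $Z\sim N(0,\rho)$. For all $\theta,\nu\in(0,1)$ there is a $\tau>0$ such that the following holds for every $R$. If $f:\{\pm1\}^R\to[0,1]$ has mean $1/2$ and all influences of $T_\theta f$ are at most $\tau$, then*
$$E\,\tilde\Lambda\big(T_\theta^2f(x_1),\dots,T_\theta^2f(x_k)\big)\ge E\Lambda(\mathrm{sign}\,Z)-\nu,$$
*where the $R$ columns $(x_1(i),\dots,x_k(i))$ are independent copies of $b$.*

**Proof:** Let $q(t)=E\Lambda(\mathrm{sign}(t-Z))$ for $t\in\mathbb R^k$. Let $J(p)=q(t)$, where $t_a=\Phi^{-1}(p_a)$. Subscripts on $q$ and $J$ denote partial derivatives.

Submodularity gives $q_{ac}\le0$ for $a\ne c$, whatever the covariance. When the covariance moves linearly from $I$ to $\rho$, the derivative of $q$ is $\sum_{a<c}\rho_{ac}q_{ac}\le0$. Hence $J\le\tilde\Lambda$.

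The density $n_\rho$ of $Z$ satisfies $\sum_c\rho_{ac}\partial_cn_\rho(x)=-x_an_\rho(x)$. The derivative $q_a(t)$ is an integral of $n_\rho(t-w)$ over the hyperplane $w_a=0$, against a function that does not depend on $t$. So $\sum_c\rho_{ac}q_{ac}=-t_aq_a$. The chain rule now gives, for every $D\in\mathbb R^k$,
$$\sum_{a,c}\rho_{ac}J_{ac}D_aD_c=-\sum_{a<c}\rho_{ac}q_{ac}\Big(\frac{D_a}{\Phi'(t_a)}-\frac{D_c}{\Phi'(t_c)}\Big)^2\ge0.\tag{5}$$

Put $f^\circ=\mu+(1-2\mu)T_\theta^2f$, with $\mu>0$ so small that this substitution changes $\tilde\Lambda$ by at most $\nu/2$. Reveal the columns one at a time, and follow the conditional expectations of $f^\circ(x_1),\dots,f^\circ(x_k)$. They stay in $[\mu,1-\mu]$, where $J$ has bounded third derivatives. At step $i$ their increments are $x_a(i)D_{a,i}$, where $D_{a,i}$ is determined by the earlier columns. By Taylor's theorem and (5),
$$EJ(f^\circ(x_1),\dots,f^\circ(x_k))\ge J(\tfrac12,\dots,\tfrac12)-O\Big(\sum_{a,i}E|D_{a,i}|^3\Big).$$

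Let $\alpha=\min(3,1+\theta^{-2})>2$. Jensen's inequality and hypercontractivity give
$$\sum_iE|D_{a,i}|^3\le\sum_i\|\partial_iT_\theta^2f\|_\alpha^\alpha\le\sum_i\mathrm{Inf}_i(T_\theta f)^{\alpha/2}\le\frac{\tau^{\alpha/2-1}}{1-\theta^2}.$$
Since $J(\frac12,\dots,\frac12)=E\Lambda(\mathrm{sign}\,Z)$, a small enough $\tau$ proves the lemma. $\square$

**Proof of Theorem 4.1:** Fix $\Gamma$ and a small $\varepsilon$ as in Lemma 4.2. Then choose $\nu$ and $1-\theta$ very small.

*The test.* Given a unique game, introduce literals $(w,x)$ for $w\in W$ and $x\in\{\pm1\}^R$, where $(w,-x)$ is the negation of $(w,x)$. A test chooses $u\in U$, independent neighbors $w_1,\dots,w_k$ of $u$, and strings $x_1,\dots,x_k$ whose columns are independent copies of $b$. It rerandomizes each bit with probability $1-\theta^3$. It then pays the value of $\Lambda$ on the literals $(w_a,x_a\circ\pi_{uw_a})$.

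Suppose that the game has value at least $1-\nu$. Assign to $(w,x)$ the bit of $x$ at the label of $w$. The expected payment is at most $\varepsilon m+k(\nu+1-\theta^3)\le(1+\delta)\varepsilon m$.

Suppose instead that the game has value below $\nu\tau^2(1-\theta^2)/4$. Given an assignment, let $f_u(x)$ be the fraction of neighbors $w$ of $u$ for which $(w,x\circ\pi_{uw})$ equals $+1$. It has mean $1/2$.

We use the decoding of [KKMO07]. If $T_\theta f_u$ has a coordinate of influence above $\tau$, label $u$ by it. By convexity, for a $\tau/2$ fraction of the neighbors $w$, the corresponding coordinate has influence at least $\tau/2$ on the smoothed table of $w$. Each $w$ has at most $2/(\tau(1-\theta^2))$ such coordinates, and we label it by a random one. The bound on the value of the game shows that fewer than a $\nu$ fraction of the vertices $u$ receive a label.

For every other $u$ apply Lemma 4.3. One of the three factors of noise is absorbed into $b$, which replaces $\rho$ by the nonsingular matrix $\theta^2\rho+(1-\theta^2)I$. The effect of this on $E\Lambda(\mathrm{sign}\,Z)$ vanishes as $\theta\to1$. So every assignment pays at least $(\kappa-11\delta)\sqrt\varepsilon\,m$ in expectation.

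*The graph.* Round the probabilities to rationals, with negligible error. List the tests as a multiset of polynomial size $N$, and take a copy of $\Gamma$ for each. Negating one side of the bipartition of $\Gamma$ turns edges with unequal endpoints into uncut edges. Each terminal then represents a variable with a sign.

We use the amplifiers of [PY91]. For every $j$ one can construct in polynomial time a graph of size $O(j)$ and degree at most 3, with $j$ contacts of degree at most 2, such that every vertex partition cuts at least as many edges as there are contacts on the side with fewer contacts.

For each variable, place an amplifier whose contacts are the terminals of that variable, and give its other vertices the sign $+$. Subdivide once each amplifier edge whose endpoints have equal signs. Resetting an amplifier to the majority value of its contacts never decreases a cut, because each terminal has only one edge in $\Gamma$. So the least number of uncut edges equals the least total payment.

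The resulting graph has degree at most $\Delta$. In the regular case only $O(\delta Nm)$ of its vertices have smaller degree, and we repair them as follows. Take $2\Delta$ copies of the graph, in two groups of $\Delta$. Join the copies of each vertex of degree $\Delta-j$ by a $j$-regular bipartite graph between the groups. All the new edges are cut when the two groups use opposite partitions.

In either case there are between $m$ and $(1+O_\Delta(\delta))m$ edges per copy of $\Gamma$. The two cases of the game thus give $\mathrm{uncut}(G)\le(1+O(\delta))\varepsilon$ and $\mathrm{uncut}(G)\ge(\kappa-O_\Delta(\delta))\sqrt\varepsilon$. Rescaling $\delta$ and $\varepsilon$ completes the proof. $\square$

## 5 The value of the constant

### 5.1 Regular graphs of degree 3

**Theorem 5.1** $0.226\le\kappa_3\le1/\pi$.

**Proof:** Let $H$ be 3-regular with large girth. For $e=uv$, let $h^e$ equal $2^{-j}/3$ at distance $j$ from $u$ on the side of $u$, and $-2^{-j}/3$ at distance $j$ from $v$ on the side of $v$. Set it to zero beyond a large constant distance. Then
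$$\|1_e+dh^e\|_2^2\le\tfrac19+\tfrac29\sum_{j\ge1}2^{-j}+\delta=\tfrac13+\delta.\tag{6}$$

*Upper bound.* Let $\eta$ be normalized and independent, and put $\xi=\eta+\sum_e\eta_e\,dh^e$. By (6), the average variance of $\xi$ on an edge is at most $\frac13+\delta$.

Let $h_u$ be half the median of the three values $\xi_1,\xi_2,\xi_3$ out of $u$. We have
$$|\xi_{uv}+dh_{uv}|\le|\xi_{uv}/2-h_u|+|\xi_{vu}/2-h_v|.$$
The three terms belonging to $u$ sum to $\frac14\sum_{i<j}|\xi_i-\xi_j|$. By Cauchy–Schwarz, this has expectation at most $\frac34\sqrt{2/\pi}\,(\sum_i\mathrm{Var}\,\xi_i)^{1/2}$. Sum over the $2m/3$ vertices, apply Lemma 2.1, and let $\delta\to0$. We get $\gamma\le\frac12\sqrt{2/\pi}$.

*Lower bound.* We use the walk of Lovett and Meka [LM15]. Let $B_t$ be a standard Brownian motion in the space of forms, and let $\eta=B_1$. Start from $\varphi_0=0$, and freeze an edge when $|\varphi_t|$ reaches 1 on it. Let $\varphi_t=\int_0^tP_s\,dB_s$, where $P_s$ projects on the circulations that vanish on the frozen edges.

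The rank of $P_t$ is at least $m/3$ minus the number of frozen edges. By (6), its diagonal entries are at most $\frac13+\delta$. By the reflection principle, a given edge is frozen at time $t$ with probability at most $4\Phi\big(-((\frac13+\delta)t)^{-1/2}\big)$.

For every $h$ we have $\|\eta+dh\|_1\ge\langle\varphi_1,\eta\rangle$, and $E\langle\varphi_1,\eta\rangle=\int_0^1E\,\mathrm{rank}\,P_t\,dt$. Letting $\delta\to0$,
$$\gamma\ge\frac13-4\int_0^1\Phi\big(-\sqrt{3/t}\big)\,dt=\frac13-16\,\Phi(-\sqrt3)+4\sqrt3\,\Phi'(\sqrt3)>0.2839 .$$
Multiplying by $\sqrt{2/\pi}$ gives the claim. $\square$

### 5.2 Regular graphs of even degree

**Theorem 5.2** *Let $\Delta\ge4$ be even. The median equation in (1) has a symmetric integrable solution, and the formula for $\kappa_\Delta$ in (1) holds for every such solution.*

The main task is to show that equal lengths are the worst case. We solve the correction problem on the infinite tree for arbitrary lengths, and then prove that its value is concave in the lengths.

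Fix a finite $\Delta$-regular graph $H$, a number $L>1$, and lengths $\ell_e\in(0,L)$. For a directed edge $a$, let $\bar a$ be its reverse. Write $b\to a$ if $b$ enters the tail of $a$ and $b\ne\bar a$. Consider the equations
$$M_a\overset d=\mathrm{median}\{M_b+\sqrt{\ell_b}\,g_b:\ b\to a\},\tag{7}$$
with independent variables on the right.

Let $N_b$ denote convolution with $N(0,\ell_b)$. Let $w_{ba}(x)$ be the probability that exactly half of the $\Delta-2$ terms of (7) other than that of $b$ lie below $x$. In terms of the densities $q_a$ of the $M_a$, the equations read
$$q=Sq,\qquad\text{where}\quad(S\alpha)_a=\sum_{b\to a}w_{ba}\,N_b\alpha_b .$$
Call a family of laws *admissible* if each is symmetric and unimodal, and is stochastically dominated in absolute value by $N(0,s^2)$, where $s^2=\pi L/(\Delta-2)$.

**Lemma 5.3** *The right side of (7) preserves admissibility, and (7) has an admissible solution. If $\ell\equiv1$, there is one in which all the laws are equal.*

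**Proof:** Consider an even number of independent events, each of probability at least $1/2$. The chance that exactly half of them occur is nonincreasing in each probability. So $w_{ba}$ is even and nonincreasing in $|x|$. Gaussian convolution preserves symmetric unimodality, and hence so does (7).

Each median is dominated in absolute value by the median of $\Delta-1$ independent $N(0,s^2+L)$ variables. The median of $\Delta-1$ standard Gaussians has density proportional to $(\Phi(1-\Phi))^{\Delta/2-1}\Phi'$. Since $-(\log(1-\Phi))''\ge2/\pi$ on $[0,\infty)$, the negative logarithm of this density has second derivative at least $c=1+(\Delta-2)/\pi$. That median is therefore dominated by $N(0,1/c)$, and $(s^2+L)/c=s^2$.

The admissible families form a convex, weakly compact set on which the map is continuous. The Schauder–Tychonoff theorem gives both fixed points. $\square$

Given a symmetric integrable solution of (7), define, for $e=\{a,\bar a\}$,
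$$f_e=\int q_a\,N_aq_{\bar a},\qquad A(\ell)=2\sum_e\ell_ef_e .$$
A random object on the universal cover of $H$ is *invariant* if its law is preserved by the deck transformations. Sums of expectations run over one lift of each edge of $H$.

**Lemma 5.4** *Let $\eta$ be the independent form with lengths $\ell$ on the universal cover. There are a circulation $\varphi$ with values $\pm1$ and an integrable potential $h$, jointly invariant with $\eta$, such that*
$$\sum_eE|\eta_e+dh_e|=\sum_eE\varphi_e\eta_e=A(\ell).$$
*The value $A(\ell)$ does not depend on the solution chosen, and $\partial A/\partial\ell_e=f_e$ wherever $A$ is differentiable.*

**Proof:** We build a process on the tree as in [Ald01]. On a finite subtree, feed in independent variables $M_a$ at the boundary, and propagate by
$$M_{vw}=\mathrm{median}\{M_{uv}-\eta_{uv}:u\ne w\}.$$
By (7) these laws are consistent, so they extend to the whole tree. On each edge, $M_{uv}$, $M_{vu}$ and $\eta_{uv}$ are independent.

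Put $\varphi_{uv}=\mathrm{sign}(\eta_{uv}+M_{vu}-M_{uv})$. This is $+1$ exactly when $M_{uv}-\eta_{uv}$ is in the lower half of the $\Delta$ values arriving at $v$. So $\varphi$ is a circulation.

Let $h_v$ be the midpoint of the two middle values arriving at $v$. If $\varphi_{uv}=1$, then
$$2h_v\ge M_{uv}+M_{vu}-\eta_{uv},\qquad 2h_u\le M_{uv}+M_{vu}+\eta_{uv}.$$
Hence $|\eta_e+dh_e|=\varphi_e(\eta_e+dh_e)$ on every edge. Invariance gives $\sum_eE\varphi_e\,dh_e=0$, and Gaussian integration by parts gives $E\varphi_e\eta_e=2\ell_ef_e$.

Now take a solution for lengths $\ell'$. Couple the two processes so that $\eta'_e=\sqrt{\ell'_e/\ell_e}\,\eta_e$, and so that they are conditionally independent given $\eta$. Then
$$A(\ell')\ge\sum_eE\varphi_e(\eta'_e+dh'_e)=2\sum_e\sqrt{\ell_e\ell_e'}\,f_e .$$
Taking $\ell'=\ell$ shows that $A$ is well defined. The inequality is then tight at $\ell'=\ell$, which gives the derivative. $\square$

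**Lemma 5.5** *$A$ is differentiable and concave on $(0,L)^{E(H)}$.*

**Proof:** Fix an admissible solution, with distribution functions $Q_a$. Put
$$[\alpha,\alpha']=\sum_a\int\alpha_aN_a\alpha'_{\bar a}.$$
This bilinear form is symmetric, and $[S\alpha,\alpha']=[\alpha,S\alpha']$.

*Smooth dependence on $\ell$.* Perturb the $Q_a$ by odd continuous functions vanishing at infinity, with the supremum norm. The right side of (7) is a polynomial in the functions $N_bQ_b$. It is smooth in $(\ell,Q)$, and its derivative in $Q$ is $S$. The operator $S$ is compact, because $N_b$ smooths and $w_{ba}$ vanishes at infinity.

Let $S\alpha=z\alpha$ with $\alpha$ odd and nonzero. Oddness gives $|N_b\alpha_b|<N_b|\alpha_b|$ whenever $\alpha_b\ne0$. Therefore
$$|z|\,[|\alpha|,q]<[S|\alpha|,q]=[|\alpha|,q].$$
So $S$ has spectral radius below 1 on odd functions, and the map is a local contraction in an equivalent norm. For nearby lengths, iteration from $Q$ converges to a solution that depends smoothly on $\ell$. This solution is admissible by Lemma 5.3. Thus $f_e$ and $A$ are continuously differentiable, and $\nabla A=f$ by Lemma 5.4.

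*The second derivative.* Move $\ell$ with constant velocity $u$, and let $\zeta_a=u_aq_a'$. The heat equation gives $\dot Q=S(\dot Q+\zeta/2)$, so $\dot Q=\frac12\sum_{j\ge1}S^j\zeta$. Integration by parts gives
$$\ddot A=\sum_eu_e\dot f_e=-\tfrac14[\zeta,\zeta]-[\dot Q,\zeta]=-\tfrac14\Big([\zeta,\zeta]+2\sum_{j\ge1}[S^j\zeta,\zeta]\Big).\tag{8}$$

*Its sign.* For a walk $a_1\to\dots\to a_n$, consider the measure on $(x_0,\dots,x_n)$ with density
$$q_{a_1}(x_0)\,q_{\bar a_n}(x_n)\prod_{i=1}^{n-1}w_{a_ia_{i+1}}(x_i)\prod_{i=1}^np_i(x_i-x_{i-1}),$$
where $p_i$ is the density of $N(0,\ell_{a_i})$. Let $Y_i=u_{a_i}(x_i-x_{i-1})/\ell_{a_i}$. We claim that
$$\int\Big[\Big(\sum_iY_i\Big)^2-\sum_i\frac{u_{a_i}^2}{\ell_{a_i}}\Big]\le0.\tag{9}$$

Each factor $q$ or $w$ is a positive mixture of indicators of symmetric intervals, so it suffices to treat such indicators. Integrate out $x_0$ with the increments held fixed. By Prékopa's theorem, this leaves independent Gaussian increments reweighted by an even log-concave function. By the same theorem, the law of $\sum_iY_i$ is its Gaussian law reweighted by an even log-concave function. Such a weight is nonincreasing in absolute value, so it cannot raise the second moment. This proves (9).

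Sum (9) over all walks of $n$ steps. In the term $Y_iY_j$, the steps before $i$ and after $j$ sum out because $Sq=q$. Gaussian integration by parts then shows that $Y_iY_j$ contributes $-[S^{j-i}\zeta,\zeta]$ for $i<j$. Likewise $Y_i^2-u_{a_i}^2/\ell_{a_i}$ contributes $-[\zeta,\zeta]$. Hence
$$n[\zeta,\zeta]+2\sum_{j=1}^{n-1}(n-j)[S^j\zeta,\zeta]\ge0.$$
Divide by $n$ and let $n\to\infty$. By (8), $\ddot A\le0$. $\square$

**Proof of Theorem 5.2:** A solution of the median equation exists by Lemma 5.3. Any symmetric integrable solution gives, at $\ell\equiv1$,
$$f_e=f^*:=E\,\Phi'(M-M').$$
By concavity, $A(\ell)\le f^*\sum_e(1+\ell_e)\le2f^*m$ for normalized lengths. We show that $\gamma=2f^*$, which is (1).

*Lower bound.* Take $\ell\equiv1$. Replace $\varphi_e$ by its conditional expectation given $\eta$ on a large ball around $e$. This preserves $E\varphi_e\eta_e$ and the bound $|\varphi_e|\le1$. By martingale convergence, the expected absolute net flow out of a vertex tends to 0 as the radius grows. The resulting local rule can be run on graphs of large girth. For $\|h\|_\infty\le K$ it gives
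$$\|\eta+dh\|_1\ge\langle\varphi,\eta\rangle-K\sum_u\Big|\sum_v\varphi_{uv}\Big|.$$
So $\gamma\ge2f^*$.

*Upper bound.* Let $\eta$ be a normalized independent form on $H$. Replace each $\ell_e$ by $\min\{(1-\delta^2)\ell_e+\delta^2,\delta^{-2}\}$. This keeps the form normalized and changes every $c_K$ by at most $3\delta$. We may now take $L=2\delta^{-2}$. For an admissible solution, $E|h_v|$ is bounded in terms of $\delta$ and $\Delta$ alone.

Replace $h_v$ by its conditional expectation given the noise on a large ball. By Jensen's inequality and martingale convergence, the cost per edge is at most $2f^*+\delta$. Run this local rule on a lift of $H$ of very large girth, carrying a fresh independent form $\hat\eta$ with the lifted lengths. Lemma 2.1 gives $c_K(\hat\eta)\le2f^*+2\delta$ for some $K=K(\delta,\Delta)$.

Take $r,K'$ from Lemma 2.2. If $H$ has girth greater than $r$, then $\hat\eta$ and the pullback of $\eta$ have equal variances on walks of at most $r$ steps. So $c_{K'}(\eta)\le2f^*+O(\delta)$. Since $r$ and $K'$ do not depend on $H$, we get $\gamma\le2f^*$. $\square$

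### 5.3 Graphs of large maximal degree

**Theorem 5.6** $\kappa_{\le\Delta}=2/\pi-(1+o(1))/\Delta$ *as $\Delta\to\infty$.*

**Proof:** *Lower bound.* Since $\kappa_{\le\Delta}$ is monotone in $\Delta$, we may assume that $\Delta$ is even. Take $\ell\equiv1$ and $L=2$ in Lemma 5.3. Then $M$ is dominated in absolute value by the median of $\Delta-1$ independent Gaussians of variance $1+O(1/\Delta)$. That median has variance $(\pi/2+o(1))/\Delta$. By (1),
$$\kappa_{\le\Delta}\ge\kappa_\Delta\ge\frac2\pi(1-EM^2)\ge\frac2\pi-\frac{1+o(1)}\Delta .$$

*Upper bound.* Let $\eta$ be normalized and independent. By continuity we may take its lengths positive. Put $\mu=\sqrt{\pi/2}/\Delta$ and $h_u=\mu\sum_v\mathrm{sign}\,\eta_{uv}$, so that $\|h\|_\infty\le2$. Then
$$E|\eta_e+dh_e|=E|\eta_e|-2\mu+2E\big(\mu(2+W)-|\eta_e|\big)_+,$$
where $W$ is a sum of at most $2\Delta-2$ independent signs that are independent of $\eta_e$.

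The last term is always $O(\Delta^{-1/2})$. It is also at most $(1+o(1))\mu/\sqrt{\ell_e}$, because $|\eta_e|$ has density at most $\sqrt{2/(\pi\ell_e)}$ and $E(2+W)_+^2\le(1+o(1))\Delta$. Moreover,
$$E|\eta_e|=\sqrt{2/\pi}\,\Big(\frac{1+\ell_e}2-\frac{(1-\sqrt{\ell_e})^2}2\Big).$$
Use the second bound when $\sqrt{\ell_e}\ge1-\Delta^{-1/5}$, and the first bound otherwise. In both cases
$$E|\eta_e+dh_e|\le\sqrt{2/\pi}\,\frac{1+\ell_e}2-(1-o(1))\mu.$$
Average over the edges and multiply by $\sqrt{2/\pi}$. $\square$
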